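# On the worst-case behavior of smoothed AIC weights: a fourth-root law

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Wang et al. (2019) derived the limiting distribution of smoothed AIC (S-AIC) weights in regular likelihood models, when the parameter is fixed and the true model is a candidate. We find how large four statistics can be in this limit, in terms of the number $d$ of superfluous parameters. They are the odds of the total weight of a superfluous parameter, the studentized error of a model drawn from the weights, the error of the S-AIC estimator divided by the averaged standard error, and the factor by which the formula of Buckland et al. (1997) enlarges that standard error. All four are $O_p(d^{1/4})$, uniformly over information matrices and candidate lists. For the odds, the list must be closed under deletion of the parameter. We then construct highly collinear normal regressions in which averaging over all subsets makes all four of exact order $d^{1/4}$. In particular, the total weight of a regressor that is independent of the response can tend to one as $d$ grows.

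*Key words:* Akaike weights; Fixed parameter setup; Lower bound; Model averaging; Variable importance.

## 1 Introduction

Model averaging spreads weight over several candidate models, and the weights are commonly used for more than point estimation. Buckland et al. (1997) took them proportional to $\exp(-\mathrm{AIC}/2)$ and proposed a standard error with a term for disagreement between models. Burnham and Anderson (2002) measured the importance of a variable by the total weight of the models containing it.

The interval of Buckland et al. (1997) was studied by Hjort and Claeskens (2003) under local misspecification, and by Kabaila et al. (2019) for two nested regressions. The total weight of a spurious variable has been debated mainly through simulation (Galipaud et al., 2014, 2017; Giam and Olden, 2016). Ye et al. (2018) proved that it vanishes under consistent weighting, but S-AIC weighting is not consistent.

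Wang et al. (2019) treated the general fixed parameter setup. They showed that smoothed BIC weights concentrate on the true model, whereas S-AIC weights have a random limit spread over the overfitted models. This limit depends on the information matrix and on the candidate list. Their theory therefore does not say how much weight can go to a spurious variable, or to models whose own confidence intervals are far from the truth.

In this paper, we show that their conclusions can be made uniform at the cost of a factor $d^{1/4}$, and at no smaller cost, for the four statistics described in the summary. The upper bound holds for every list containing the true model, with a closure condition in the case of the odds. Our main result is a matching lower bound for the ordinary list of all subsets in normal linear regression. Throughout, the sample size tends to infinity before $d$ does.

The closest uniform bound that we know is that of Berk et al. (2013). It protects a studentized error against every selection rule, and its worst-case order is $d^{1/2}$. Randomizing the selection is known to reduce such costs (Zrnic and Jordan, 2023). Our results give the exact order for randomization by Akaike weights. We also show that these weights are a boundary case. Over all designs and lists, raising them to a fixed power below one gives order $1$, while any power above one gives order $d^{1/2}$.

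Several ingredients are classical. The upper bound uses log-concavity in the manner of Prékopa (1973) and Brascamp and Lieb (1976). The exponent $1/4$ is familiar from Gaussian signal detection (Ingster and Suslina, 2003) and the critical Curie–Weiss model (Ellis and Newman, 1978). A regressor that is almost a sum of others appears in an example of Berk et al. (2013), and our second moment calculation is of the kind used by Aizenman et al. (1987). The new step is a design that forces all-subsets averaging of pure noise to choose exactly one of two groups of vectors, with equal weight on the two choices.

Section 2 introduces the estimators and their limits. Section 3 states the bounds, and Section 4 applies them. Section 5 gives the regression example, and Section 6 concludes. Proofs are collected in Appendix A.

## 2 Model Average Estimators and Their Limits

Let $y_1,\ldots,y_n$ be independent with density $f(y,\theta_0)$, where $\theta_0\in\mathbb R^q$ does not depend on $n$. The $m$th candidate estimates the coordinates in a set $S_m$ by maximum likelihood and sets the others to zero. The sets $S_m$ are distinct, and $k_m=|S_m|$.

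The true model $m_o$ consists of the mandatory coordinates and the nonzero ones. Put $\mathcal O=\{m:S_m\supseteq S_{m_o}\}$. The coordinates outside $S_{m_o}$ are called *superfluous*, and their number is $d\ge1$.

For a scalar parameter $\mu=\mu(\theta_0)$, let $\widehat\mu_m$ and $\widehat s_m$ be the estimator and its standard error in model $m$. With weights $\widehat w_m\propto\exp(-\mathrm{AIC}_m/2)$ summing to one, define
$$
\widehat\mu=\sum_m\widehat w_m\widehat\mu_m,\qquad
\widehat{\mathrm{se}}_\varphi=\sum_m\widehat w_m\{\widehat s_m^2+\varphi^2(\widehat\mu_m-\widehat\mu)^2\}^{1/2},\quad \varphi\ge0 .
$$
Thus $\widehat{\mathrm{se}}_1$ is the standard error of Buckland et al. (1997), and $\widehat{\mathrm{se}}_0$ is the averaged within-model standard error.

Choose $x_1,\ldots,x_q\in\mathbb R^q$ whose Gram matrix is the Fisher information at $\theta_0$. Let $P_m$ be the orthogonal projection onto $\mathrm{span}\{x_j:j\in S_m\}$. Define $\omega$ by $\langle\omega,x_j\rangle=\partial\mu(\theta_0)/\partial\theta_j$, and put $\sigma_m=\|P_m\omega\|$.

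**Condition 1.** The true model is a candidate. The likelihood regularity Conditions 1–7 of Wang et al. (2019) hold, so that in particular the information matrix is positive definite. The function $\mu$ is continuously differentiable near $\theta_0$.

**Condition 2.** We have $\sqrt n\,\widehat s_m\to\sigma_m$ in probability for $m\in\mathcal O$, and $\widehat s_m=O_p(1)$ otherwise. Also, $\sigma_m>0$ for some $m\in\mathcal O$.

Let $Z\sim\mathcal N(0,I_q)$. For $m\in\mathcal O$, put
$$
w_m=\frac{\exp(\|P_mZ\|^2/2-k_m)}{\sum_{m'\in\mathcal O}\exp(\|P_{m'}Z\|^2/2-k_{m'})},\qquad
T_m=\frac{\langle P_m\omega,Z\rangle}{\sigma_m},
$$
with $T_m=0$ if $\sigma_m=0$. In the proofs of their Lemmas 3 and 4 and Theorem 2, Wang et al. (2019) show that $\widehat w_m=o_p(n^{-1/2})$ for $m\notin\mathcal O$. They also show that $(\widehat w_m,\sqrt n(\widehat\mu_m-\mu))$ converges in distribution to $(w_m,\sigma_mT_m)$, jointly over $m\in\mathcal O$.

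With sums over $\mathcal O$ and $j$ superfluous, define
$$
R_j=\frac{\sum_{m:j\in S_m}w_m}{\sum_{m:j\notin S_m}w_m},\qquad
\bar T=\frac{\sum_m w_m\sigma_mT_m}{\sum_m w_m\sigma_m},
$$
$$
\Gamma=\frac{\sum_m w_m\{\sigma_m^2+(\sigma_mT_m-\sum_{m'}w_{m'}\sigma_{m'}T_{m'})^2\}^{1/2}}{\sum_m w_m\sigma_m}.
$$
These are the limits, respectively, of the odds of the total weight of $\theta_j$, of $(\widehat\mu-\mu)/\widehat{\mathrm{se}}_0$, and of $\widehat{\mathrm{se}}_1/\widehat{\mathrm{se}}_0$. The fourth statistic $T^*$ equals $T_m$ with conditional probability $w_m$ given $Z$. It is the studentized error of a model drawn from the weights.

## 3 Inference after weighting by AIC scores

Below, $G$ denotes a standard normal variable independent of everything else. We write $X_d\gtrsim_p b_d$ if
$$\lim_{c\downarrow0}\limsup_{d\to\infty}\Pr(X_d\le cb_d)=0.$$

We begin with a comparison inequality. Consider finitely many subspaces $L_m$, with projections $P_m$, all containing a subspace $L_0$. For arbitrary constants $c_m>0$, let $p_m(Z)\propto c_m\exp(\|P_mZ\|^2/2)$ sum to one. For $0\le\lambda\le1$, let $\mathrm E_\lambda$ and $\Pr_\lambda$ refer to the centered normal law of $Z$ with covariance $I$ on $L_0$ and $(1+\lambda)^{-1}I$ on $L_0^\perp$.

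**Lemma 1.** *Let $u$ be a unit vector, and let $g\ge0$ be nondecreasing on $[0,\infty)$. Then*
$$
\mathrm E_\lambda\{p_m(Z)g(|\langle u,Z\rangle|)\}\le \mathrm E_\lambda\{p_m(Z)\}\;\mathrm Eg(|G|/\sqrt b)
$$
*holds (i) with $b=\lambda$ if $\lambda>0$, and (ii) with $b=1+\lambda$ if $u\perp L_m$.*

*Proof.* See A.1.

**Theorem 1.** *Suppose Conditions 1 and 2 hold. For $0<\alpha<1$, put $\ell=\log(2/\alpha)$ and $K_\alpha=2\{\ell(d+4\ell)\}^{1/4}$.*

*(a) We have $\Pr(|T^*|>K_\alpha)\le\alpha$.*

*(b) With probability at least $1-\alpha$, both $|\bar T|\le K_\alpha$ and $\Gamma\le1+2K_\alpha$.*

*(c) If $j$ is superfluous and deleting $j$ from any candidate gives a candidate, then*
$$
\mathrm E\log R_j\le\tfrac12\log(1+\sqrt d)-\tfrac34,\qquad \Pr(R_j>xd^{1/4})\le x^{-1/2}\quad(x>0).
$$

*Proof.* See A.2.

The next theorem shows that none of these orders in $d$ can be improved.

**Theorem 2.** *There is a sequence of normal linear regressions, indexed by $d$, with the following properties. Each has an intercept and $d$ regressors that have a nonsingular covariance matrix and are independent of the response. All $2^d$ subsets are candidates. For one regression coefficient $\theta_j$, and with $\mu=\theta_j$,*
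$$
R_j\gtrsim_p d^{1/4},\qquad |T^*|\gtrsim_p d^{1/4},\qquad |\bar T|\gtrsim_p d^{1/4},\qquad \Gamma\gtrsim_p d^{1/4}.
$$
*Moreover, $\mathrm E\log R_j\ge\frac14\log d-C$ for an absolute constant $C$.*

*Proof.* The design is given in Section 5. See A.6.

Finally, consider weights proportional to $\exp(-\tau\,\mathrm{AIC}_m/2)$, where $\tau=\infty$ means selection by AIC. Let $T^*_\tau$ equal $T_m$ with conditional probability proportional to $w_m^\tau$.

**Theorem 3.** *(a) If $0<\tau<1$ and Conditions 1 and 2 hold, then $\Pr(|T_\tau^*|>x)\le\Pr(|G|>x\sqrt{1-\tau})$ for all $x>0$.*

*(b) If $1<\tau\le\infty$, there are $c_\tau>0$ and normal linear regressions, with candidate lists containing the true model, such that $\Pr(|T^*_\tau|>c_\tau\sqrt d)\to1$ as $d\to\infty$. These lists do not consist of all subsets.*

*Proof.* See A.7.

**Remark 1.** The order in (b) is the largest possible. All the vectors $P_m\omega$ with $m\in\mathcal O$ lie in one space of dimension at most $d+1$, so $\max_m T_m^2$ is stochastically at most $\chi^2_{d+1}$.

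## 4 Confidence intervals and variable importance based on model averaging

### 4.1 Confidence intervals of Buckland et al. (1997)

Wang et al. (2019) note that $\widehat{\mathrm{se}}_1$ tends to give wide intervals. One might try to shorten them by discounting the between-model term. By Theorem 1(b), the interval $\widehat\mu\pm K_\alpha\widehat{\mathrm{se}}_0$, which omits that term, has limiting coverage at least $1-\alpha$ under Conditions 1 and 2.

Conversely, the limit of $\widehat{\mathrm{se}}_\varphi/\widehat{\mathrm{se}}_0$ is at most $1+\varphi\Gamma$. In the regressions of Theorem 2, we have $|\bar T|\gtrsim_p d^{1/4}$ and $\Gamma=O_p(d^{1/4})$. Hence the limiting coverage of $\widehat\mu\pm z_d\,\widehat{\mathrm{se}}_{\varphi_d}$ tends to zero there whenever
$$
z_d=o(d^{1/4})\quad\text{and}\quad z_d\varphi_d\to0 .
$$
So omitting the term requires a multiplier of exact order $d^{1/4}$. With a fixed normal quantile, the term cannot be discounted by any factor tending to zero.

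### 4.2 The sum of Akaike weights

For all subsets of an orthogonal design, $R_j$ is distributed as $\exp(G^2/2-1)$, so $\mathrm E\log R_j=-1/2$. Taking the supremum over information matrices, still with all subsets, Theorems 1 and 2 give
$$
\sup\mathrm E\log R_j=\tfrac14\log d+O(1).
$$
Since $R_j\to\infty$ in probability in Theorem 2, no fixed cutoff below one for the total weight screens out a spurious variable in all designs. The deterioration is slow, however. In every design the expected log odds are negative when $d\le12$, and below $0.45$ when $d\le100$.

## 5 A Linear Regression Example

### 5.1 The design

Let $y=\beta+z^T\gamma+e$, where $z\sim\mathcal N(0,\Sigma)$ and $e\sim\mathcal N(0,1)$ are independent and $\gamma=0$. The information matrix is $\mathrm{diag}(1,\Sigma)$, so the intercept does not affect our statistics. We specify $\Sigma$ as the Gram matrix of a set of vectors, which we also call regressors.

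Let $\chi$ and $\chi'$ be independent copies of $\exp(G^2/2-1)$, and put
$$
\Delta=\mathrm E\log(1+\chi+\chi'+\chi\chi')-\mathrm E\log(1+2\chi+\chi\chi').
$$
Exchangeability and strict concavity of the logarithm give $\Delta>0$. Define
$$
p_1=(1+e^{1/2})^{-1},\qquad p_2=(1+e^{1/2+\Delta})^{-1},\qquad \kappa=(p_1-p_2)/4,
$$
and fix an integer $C_0$ with $2\kappa^2C_0\ge9+2\Delta$. For $N\ge1$, put
$$
r=C_0N,\qquad l_0=\lfloor r(p_1+p_2)/2\rfloor,\qquad \mathcal I=\{l_0+1,\ldots,l_0+N\}.
$$
Since $\kappa r\ge N+1$,
$$
r(p_2+\kappa)\le l_0<l_0+N\le r(p_1-\kappa).\tag{1}
$$

We call the indices $1,\ldots,2N$ *switches*. Take an orthonormal basis consisting of:

- one vector $\mathbf e_0$;
- a *cell* $\mathbf a_{ik},\mathbf b_{ik},\mathbf c_{ik},\mathbf c'_{ik}$ for each pair of switches $i\le N<k$;
- a *block* $\mathbf f_{kl},\mathbf g_{kl},\mathbf h_{kl},\mathbf h'_{kl}$ for each switch $k$ and each level $l\in\{1,\ldots,r\}\setminus\mathcal I$.

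Let $\eta,\delta>0$. Each switch $k$ has two *chains* $\mathbf y^\pm_{k1},\ldots,\mathbf y^\pm_{kr}$. For $l\notin\mathcal I$, set $\mathbf y^\pm_{kl}=\mathbf f_{kl}\pm\eta\mathbf g_{kl}$. The $N$ levels in $\mathcal I$ are filled, in a fixed order, from the $N$ cells of the switch. Cell $(i,k)$ supplies
$$
\mathbf a_{ik}\pm\eta\mathbf b_{ik}\ \text{ to switch }i,\qquad
\mathbf b_{ik}\pm\eta\mathbf c_{ik}+\eta^2\mathbf c'_{ik}\ \text{ to switch }k.
$$

The regressors are of three types:

1. for each chain, the $r$ vectors $\sum_{l=1}^r(\delta t)^{l-1}\mathbf y^\pm_{kl}$, $t=1,\ldots,r$;
2. for each block, the two vectors $\mathbf h_{kl}+\mathbf g_{kl}+\eta\mathbf h'_{kl}$ and $\mathbf h_{kl}-\mathbf g_{kl}$;
3. the vector $x_*=\sum_{i\le N<k}\mathbf a_{ik}+\eta^2\sqrt N\,\mathbf e_0$, whose coefficient is $\theta_j$.

The chain vectors and the type 2 regressors together give a basis of every cell and block. The type 1 regressors are obtained from their chain by an invertible Vandermonde matrix. Hence the regressors are linearly independent. Their number is $d_N=(8C_0-4)N^2+1$.

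### 5.2 The weights in the example

Let $S$ be a set of regressors omitting $x_*$, and let $A_k^\pm$ be the number that it takes from chain $(k,\pm)$. We say that switch $k$ is *set* if
$$
\min(A_k^+,A_k^-)\le l_0\quad\text{and}\quad\max(A_k^+,A_k^-)\ge l_0+N.
$$
Its sign $s_k$ is then that of the chain with the larger count. We call $S$ *regular* if every switch is set.

Let $P_S$ project onto the span of $S$, and define
$$
u_S=\frac{(I-P_S)x_*}{\|(I-P_S)x_*\|},\qquad v_S=\frac{\eta^2\sqrt{N^2+N}}{\|(I-P_S)x_*\|}.
$$
For $s\in\{-1,1\}^{2N}$, define
$$
u(s)=\frac{\sqrt N\,\mathbf e_0+\sum_{i\le N<k}s_is_k\mathbf c_{ik}}{\sqrt{N^2+N}},\qquad t(s)=\langle u(s),Z\rangle .
$$

**Lemma 2.** *Fix $N$. Let $\delta\to0$, and then let $\eta\to0$ along a suitable sequence. All $P_S$, $u_S$ and $v_S$ converge. In the limit, $P_Su_S=0$ and $0\le v_S\le\sqrt{N+1}$. If $S$ is regular with signs $s$, then $u_S=u(s)$ and $v_S=1$.*

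*Proof.* See A.3.

In this limit, let $w_S^0\propto\exp(\|P_SZ\|^2/2-|S|)$ be the normalized weights of the sets omitting $x_*$. Let $\zeta$ be the total weight of the irregular sets.

**Lemma 3.** *For each $s$, the regular sets with signs $s$ have total weight $(1-\zeta)4^{-N}$. Moreover, $\mathrm E\zeta=O(N^{-p})$ for every $p>0$.*

*Proof.* See A.4.

This reduces the problem to an average over signs. Put
$$
H=4^{-N}\sum_s e^{t(s)^2/2},\qquad \nu(s)=\frac{e^{t(s)^2/2}}{4^NH},
$$
$$
\bar t=\sum_s\nu(s)t(s),\qquad J=\inf_{y\in\mathbb R}\sum_s\nu(s)|t(s)-y|.
$$

**Lemma 4.** *We have $\Pr(H\le x\sqrt N)\le36x$ for all $x>0$. Also, $J\gtrsim_p\sqrt N$ and $|\bar t|\gtrsim_p\sqrt N$ as $N\to\infty$.*

*Proof.* See A.5.

## 6 Concluding remarks

In the fixed parameter limit with the true model among the candidates, the four statistics have worst-case order $d^{1/4}$, and all-subsets regression attains it. The example is extremely collinear and its constants are large. It marks the limit of what can be proved without assumptions on the design, and is not meant to describe typical data.

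We have not found the best constants. Our upper bounds hold at each fixed parameter, and we make no claim that they hold under local misspecification.

## Appendix A Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

Let $P_0$ project onto $L_0$. The product of $p_m(z)$ and the density of $Z$ under $\Pr_\lambda$ is proportional to $\exp\{-z^TAz/2-F(z)\}$, where
$$
A=P_0+\lambda(P_m-P_0)+(1+\lambda)(I-P_m),\qquad
F(z)=\log\sum_{m'}c_{m'}e^{\|(P_{m'}-P_0)z\|^2/2}.
$$
The function $F$ is even and convex. In both cases of the lemma, $A-buu^T$ is positive semidefinite.

By the theorem of Prékopa (1973), integrating some variables out of a log-concave function gives a log-concave function. Under the normalized product above, $\langle u,Z\rangle$ therefore has density $e^{-bt^2/2}h(t)$ with $h$ even and log-concave. Such an $h$ is nonincreasing in $|t|$. Hence $g(|G|/\sqrt b)$ and $h(G/\sqrt b)$ have nonpositive covariance when $g$ is bounded, which is the assertion. The general case follows by monotone convergence. ∎

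### A.2 Proof of Theorem 1

Take $L_0$ to be the range of $P_{m_o}$, which has codimension $d$. The density of $\Pr$ with respect to $\Pr_\lambda$ is
$$D=(1+\lambda)^{-d/2}\exp\{\lambda\|(I-P_0)Z\|^2/2\}.$$
We have $\mathrm E\log D=\frac d2\{\lambda-\log(1+\lambda)\}\le d\lambda^2/4$. For $\lambda<1$, we also have $\mathrm E_\lambda D^2=(1-\lambda^2)^{-d/2}$. For any function $X\ge0$ of $Z$, the Cauchy–Schwarz inequality and Jensen's inequality applied to $X/D$ give, respectively,
$$
\mathrm E\sqrt X\le(1-\lambda^2)^{-d/4}(\mathrm E_\lambda X)^{1/2},\qquad
\mathrm E\log X\le\log\mathrm E_\lambda X+d\lambda^2/4.\tag{2}
$$

(a) Choose $\lambda^2=4\ell/(d+4\ell)$. Then $(1-\lambda^2)^{-d/4}\le e^\ell$ and $\lambda K_\alpha^2=8\ell$. Let $X=\sum_mw_m\mathbf 1\{|T_m|>K_\alpha\}$. Lemma 1(i) gives $\mathrm E_\lambda X\le2e^{-4\ell}$. Since $X\le1$, (2) yields
$$\Pr(|T^*|>K_\alpha)=\mathrm EX\le\sqrt2\,e^{-\ell}<\alpha.$$

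(b) Keep the same $\lambda$. Apply Lemma 1(i) to the models with $\sigma_m>0$, taking $c_m=\sigma_me^{-k_m}$. Put $M=\sum_mp_m|T_m|$. The triangle inequality gives $|\bar T|\le M$ and $\Gamma\le1+2M$. For $x>0$, convexity gives
$$
\mathrm E_\lambda e^{xM}\le\sum_m\mathrm E_\lambda\{p_me^{x|T_m|}\}\le2e^{x^2/(2\lambda)}.
$$
Taking $x=\lambda K_\alpha$ shows that $\Pr_\lambda(M\ge K_\alpha)\le2e^{-4\ell}$. By (2), $\Pr(M\ge K_\alpha)<\alpha$.

(c) Let $w_m^0$ be the weights renormalized over the models in $\mathcal O$ that omit $j$. Adding $j$ to such a model enlarges its subspace by a unit vector $u_m$ orthogonal to it. By the closure assumption,
$$
R_j=e^{-1}\sum_m w_m^0\exp(\langle u_m,Z\rangle^2/2),\tag{3}
$$
where the sum is over those models for which the enlargement is a candidate. Lemma 1(ii) gives $\mathrm E_\lambda R_j\le e^{-1}(1+1/\lambda)^{1/2}$.

The first claim follows from (2) with $\lambda=d^{-1/2}$. With $\lambda=(d+1)^{-1/2}$, (2) gives
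$$
(\mathrm E\sqrt{R_j})^2\le e^{-1/2}(1+\sqrt{d+1})^{1/2}\le d^{1/4}.
$$
Markov's inequality now gives the second claim. ∎

### A.3 Proof of Lemma 2

Take any $A$ regressors from a chain $\mathbf y_1,\ldots,\mathbf y_r$, with labels $t_1,\ldots,t_A$. Applying the inverse of the matrix $(t_i^{l-1})_{i,l\le A}$ shows that their span contains vectors $\delta^{l-1}\mathbf y_l+O(\delta^A)$ for $l\le A$. It therefore has a basis $\mathbf y_l+O(\delta)$, $l\le A$.

As $\delta\to0$, the span of $S$ thus converges to the span of its type 2 regressors and the first $A_k^\pm$ vectors of each chain. Here we use that all these vectors are linearly independent. The limit is an orthogonal sum of subspaces of the cells and blocks.

All these spans are orthogonal to $\mathbf e_0$, so $\|(I-P_S)x_*\|\ge\eta^2\sqrt N$. Hence $u_S$ and $v_S$ also converge as $\delta\to0$, and $v_S\le\sqrt{N+1}$. There are finitely many $S$, so compactness gives a sequence $\eta\to0$ along which everything converges. The relation $P_Su_S=0$ is preserved.

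If switches $i$ and $k$ are both set, cell $(i,k)$ contributes exactly the two vectors
$$
\mathbf p_{ik}=\mathbf a_{ik}+s_i\eta\mathbf b_{ik},\qquad
\mathbf p'_{ik}=\mathbf b_{ik}+s_k\eta\mathbf c_{ik}+\eta^2\mathbf c'_{ik}.
$$
Their span tends to $\mathrm{span}(\mathbf a_{ik},\mathbf b_{ik})$. For regular $S$, we therefore have $P_Su(s)\to0$. In addition,
$$
x_*-\sum_{i\le N<k}(\mathbf p_{ik}-s_i\eta\mathbf p'_{ik})=\eta^2\sqrt{N^2+N}\,u(s)+O(\eta^3).
$$
Applying $I-P_S$ to this identity proves that $u_S\to u(s)$ and $v_S\to1$. ∎

### A.4 Proof of Lemma 3

By A.3, $\exp(\|P_SZ\|^2/2-|S|)$ factors over cells and blocks. For a nonzero vector $x$, write $\chi_x=\exp\{\langle x,Z\rangle^2/(2\|x\|^2)-1\}$.

*Step 1: summing over the type 2 regressors.* A block contains zero, one or two selected chain vectors. Their limiting span is $\{0\}$, $\mathrm{span}(\mathbf f)$ or $\mathrm{span}(\mathbf f,\mathbf g)$, respectively. In the first two cases, the type 2 regressors add the orthogonal directions $\mathbf h+\mathbf g$ and $\mathbf h-\mathbf g$. In the third case, either one alone adds $\mathbf h$, and the two together add $\mathbf h$ and $\mathbf h'$.

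Summing the factor of the block over the four choices of type 2 regressors gives, in the three cases,
$$
B_0=(1+\chi_{\mathbf h+\mathbf g})(1+\chi_{\mathbf h-\mathbf g}),\qquad
B_1=\chi_{\mathbf f}B_0,\qquad
B_2=\chi_{\mathbf f}\chi_{\mathbf g}(1+2\chi_{\mathbf h}+\chi_{\mathbf h}\chi_{\mathbf h'}).
$$
For block $(k,l)$, put $U_{kl}=\log(B_1/B_0)$ and $V_{kl}=\log(B_2/B_1)$. These pairs are independent and identically distributed, with finite moments of all orders. Their means are $-1/2$ and $-1/2-\Delta$.

For $l\in\mathcal I$, put $U_{kl}=V_{kl}=-1$, which accounts for the penalty on the cell vectors. Define
$$
\pi_k(A^+,A^-)=\binom r{A^+}\binom r{A^-}\exp\Big(\sum_{l\le A^+\vee A^-}U_{kl}+\sum_{l\le A^+\wedge A^-}V_{kl}\Big).
$$
The total weight of the sets with given counts is proportional to
$$
\prod_{k=1}^{2N}\pi_k(A_k^+,A_k^-)\prod_{\text{cells}}\exp(\|P_{\rm cell}Z\|^2/2),\tag{4}
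$$
where $P_{\rm cell}$ projects onto the limiting subspace in that cell.

For regular sets, each cell contributes $\mathrm{span}(\mathbf a,\mathbf b)$, whatever the signs. Since each $\pi_k$ is symmetric, all sign patterns have the same weight.

*Step 2: one switch.* Put
$$
D_k=\max_{A\le r}\Big|\sum_{l\le A}(U_{kl}+\tfrac12)\Big|+\max_{A\le r}\Big|\sum_{l\le A}(V_{kl}+\tfrac12+\Delta)\Big|.
$$
Let $b_i$ be the binomial$(r,p_i)$ probability function. Apart from a constant factor, $\pi_k(A^+,A^-)$ lies within a factor $e^{D_k}$ of
$$b_1(A^+\vee A^-)\,b_2(A^+\wedge A^-).$$

Let $\epsilon=e^{-2\kappa^2r}$. By (1) and Hoeffding's inequality, $b_1$ has mass at most $\epsilon$ below $l_0+N$, and $b_2$ has mass at most $\epsilon$ above $l_0$. The displayed product therefore sums to at most $4\epsilon$ over the pairs for which the switch is not set. It sums to at least $2(1-\epsilon)^2\ge1$ over the other pairs. Hence
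$$
\frac{\sum_{\text{not set}}\pi_k}{\sum_{\text{set}}\pi_k}\le4\exp(2D_k-2\kappa^2r).\tag{5}
$$

*Step 3: all switches.* Let $Y_k$ be the sum of $(\langle\mathbf c,Z\rangle^2+\langle\mathbf c',Z\rangle^2)/2$ over the $N$ cells of switch $k$. A cell can differ from $\mathrm{span}(\mathbf a,\mathbf b)$ only if one of its switches is not set. So the second product in (4) is at most its regular value times $\prod_{k\text{ not set}}e^{Y_k}$. By (5),
$$
\frac1{1-\zeta}\le\prod_{k=1}^{2N}\{1+4\exp(2D_k+Y_k-2\kappa^2r)\}.\tag{6}
$$

The levels in $\mathcal I$ contribute at most $(1+\Delta)N$ to $D_k$. The other levels form two centered random walks with at most $C_0N$ steps. By the Doob and Marcinkiewicz–Zygmund inequalities, the maximum absolute value of either walk exceeds $N$ with probability $O(N^{-p})$ for every $p$. The same bound holds for $\Pr(Y_k>2N)$, since $Y_k$ is a sum of $N$ independent standard exponential variables.

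Outside an event of probability $O(N^{-p})$ for every $p$, we therefore have $2D_k+Y_k\le(8+2\Delta)N$ for all $k$. The choice of $C_0$ and (6) then give $\zeta\le(1+4e^{-N})^{2N}-1$. This proves the bound on $\mathrm E\zeta$. ∎

### A.5 Proof of Lemma 4

Define
$$\rho(x)=4^{-N}\sum_s\exp\{xt(s)-x^2/2\},$$
so that $\int\rho=\sqrt{2\pi}H$. For independent uniform signs $s$ and $s'$,
$$
\langle u(s),u(s')\rangle=\frac{N+XX'}{N(N+1)},
$$
where $X$ and $X'$ are independent sums of $N$ random signs.

Let $\vartheta=x^2/(N+1)\le1/2$. Using $\cosh y\le e^{y^2/2}$ twice,
$$
\begin{aligned}
\mathrm E\rho(x)^2&=e^\vartheta\,\mathrm Ee^{\vartheta XX'/N}
\le e^\vartheta\,\mathrm Ee^{\vartheta^2X^2/(2N)}
=e^\vartheta\,\mathrm Ee^{\vartheta GX/\sqrt N}\\
&\le e^\vartheta(1-\vartheta^2)^{-1/2}\le1+2\vartheta .
\end{aligned}
$$
The last inequality holds at $\vartheta=0$ and $\vartheta=1/2$, and between them by convexity. Since $\mathrm E\rho(x)=1$, we obtain $\mathrm E|\rho(x)-1|\le|x|\sqrt{2/N}$.

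Fix $0<b\le1/2$. By Markov's inequality, with probability at least $1-6b$,
$$
\int_{|x|\le b\sqrt N}|\rho(x)-1|\,dx\le b\sqrt N/4.\tag{7}
$$
On this event, $\rho$ has integral at least $b\sqrt N/4$ over each of the two intervals $\pm[b\sqrt N/2,b\sqrt N]$. Thus $H>b\sqrt N/6$. This proves the first claim for $x\le1/12$, and it is trivial for larger $x$.

Next, $H$ depends on $N^2+1$ coordinates of $Z$. Apply (2) in that space, with $L_0=\{0\}$ and $\lambda=(N^2+2)^{-1/2}$. Since $\mathrm E_\lambda H=(1+1/\lambda)^{1/2}$, we get $H=O_p(\sqrt N)$.

Given $Z$, draw $s$ from $\nu$. Then $t(s)+G$ has density $\rho/(\sqrt{2\pi}H)$. If (7) holds and $H\le B\sqrt N$, this density gives mass at least $b/(4\sqrt{2\pi}B)$ to each of two intervals that are $b\sqrt N$ apart. As $\mathrm E|G|\le1$, it follows that
$$
J\ge\frac{b^2\sqrt N}{4\sqrt{2\pi}B}-1 .
$$
Taking $b$ small and $B$ large proves $J\gtrsim_p\sqrt N$.

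Finally, let $Z_0=\langle\mathbf e_0,Z\rangle$. Every $t(s)$ has derivative $(N+1)^{-1/2}$ with respect to $Z_0$, so
$$
\frac{\partial\bar t}{\partial Z_0}=\frac{1+\mathrm{Var}_\nu\{t(s)\}}{\sqrt{N+1}}\ge\frac{1+J^2}{\sqrt{N+1}}.
$$
Fix the other coordinates. Then $\bar t$ is strictly increasing in $Z_0$. By a change of variables, the set of $Z_0$ where $|\bar t|\le x\sqrt N$ and $J\ge c\sqrt N$ has Lebesgue measure at most $2x\sqrt{N(N+1)}/(c^2N)$. Bounding the normal density gives
$$
\Pr(|\bar t|\le x\sqrt N)\le\Pr(J<c\sqrt N)+2x/c^2 .
$$
Choosing first $c$ and then $x$ small completes the proof. ∎

### A.6 Proof of Theorem 2

For $\mu=\theta_j$, the models omitting $x_*$ have $\sigma_m=0$. The model $S\cup\{x_*\}$ has $T_m=t_S:=\langle u_S,Z\rangle$ and $\sigma_m=1/\|(I-P_S)x_*\|$.

Multiplying all $\sigma_m$ by one constant changes none of the four statistics, so we may replace them by the $v_S$. By Lemma 2, the laws of the statistics converge as $\delta\to0$ and then $\eta\to0$. We first work in this limit.

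Let $\zeta'=\sum_{S\text{ irregular}}w_S^0e^{t_S^2/2}$. Apply Lemma 1(ii) with $\lambda=0$ and $g(t)=\exp\{\min(t,N^2)^2/2\}$. Since $\mathrm Eg(|G|)\le1+N^2$,
$$
\mathrm E[\zeta'\mathbf 1\{\|Z\|\le N^2\}]\le(1+N^2)\mathrm E\zeta .
$$
Now $\|Z\|=O_p(N)$, so Lemma 3 gives $\zeta'=O_p(N^{-p})$ for every $p$.

By (3) and Lemmas 2 and 3,
$$
eR_j=(1-\zeta)H+\zeta'.\tag{8}
$$
Similarly,
$$
\bar T=\frac{(1-\zeta)H\bar t+\sum_{S\text{ irregular}}w_S^0e^{t_S^2/2}v_St_S}{(1-\zeta)H+\sum_{S\text{ irregular}}w_S^0e^{t_S^2/2}v_S}.
$$
Both sums are at most $\sqrt{N+1}\,(1+\|Z\|)\zeta'$ in absolute value. Since $H\ge1$ and $|\bar t|\le\|Z\|$, we have $\bar T=\bar t+o_p(1)$.

In the numerator of $\Gamma$, keep only the models $S\cup\{x_*\}$ with $S$ regular. This gives $\Gamma\ge\{1-o_p(1)\}J$. Lemma 4 now shows that $R_j$, $|\bar T|$ and $\Gamma$ are all $\gtrsim_p\sqrt N$.

For $T^*$, we separate the models omitting $x_*$, the irregular models containing it, and the regular ones. This gives
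$$
\Pr(|T^*|\le x\sqrt N\mid Z)\le
\frac{e+\zeta'+4^{-N}\sum_se^{t(s)^2/2}\mathbf 1\{|t(s)|\le x\sqrt N\}}{(1-\zeta)H}.
$$
Each $t(s)$ is standard normal, so the last term of the numerator has mean $2x\sqrt{N/(2\pi)}\le x\sqrt N$. Splitting according to whether $H\le c\sqrt N$, we obtain
$$
\limsup_{N\to\infty}\Pr(|T^*|\le x\sqrt N)\le36c+2x/c .
$$
Taking $c=\sqrt x$ proves $|T^*|\gtrsim_p\sqrt N$.

For each $N$, now choose positive $\eta$ and $\delta$ such that the laws of $R_j,|T^*|,|\bar T|,\Gamma$ are within Lévy distance $1/N$ of their limits. The resulting design is nonsingular and satisfies the same four lower bounds.

By (8) and Lemmas 3 and 4, this design also satisfies $\Pr(R_j\le x\sqrt N)\le C'(x+1/N)$ for all $x>0$, with $C'$ absolute. For all subsets, (3) gives $R_j\ge e^{-1}$. Therefore
$$
\mathrm E\log^+(\sqrt N/R_j)\le\int_0^{1+\frac12\log N}C'(e^{-y}+1/N)\,dy=O(1).
$$

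For general $d\ge d_1$, take the largest $N$ with $d_N\le d$, and add $d-d_N$ orthonormal regressors orthogonal to the others. Their contributions to the weights factor out and leave all four laws unchanged. For $d<d_1$, use an orthogonal design. Since $\sqrt N$ is of order $d^{1/4}$, the theorem follows. ∎

### A.7 Proof of Theorem 3

(a) Repeat A.1 with $\lambda=0$ and with the quadratic exponents in the weights multiplied by $\tau$. The function $F$ remains even and convex. The matrix becomes $A=I-\tau(P_m-P_0)\succeq(1-\tau)I$. The comparison therefore holds with $b=1-\tau$, and summing over $m$ gives the claim.

(b) Fix an integer $B$. Take orthonormal vectors $\mathbf a_i$ and $\mathbf c_{ik}$ for $i\le N$ and $k\le B$. Use the linearly independent regressors $\mathbf a_i-\eta\mathbf c_{ik}$ and $x_*=\sum_i\mathbf a_i$, all with coefficient zero. Let $\mu$ be the coefficient of $x_*$.

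The candidates are the true model and the $B^N$ models containing $x_*$ and one regressor $k(i)$ for each $i$. Put $Z_{ik}=\langle\mathbf c_{ik},Z\rangle$ and $W=\sum_i\langle\mathbf a_i,Z\rangle^2$. As $\eta\to0$, each of the latter models satisfies
$$
T_m\to t_m=N^{-1/2}\sum_iZ_{i,k(i)},\qquad
\log(w_m/w_{m_o})\to(W+t_m^2)/2-N-1 .
$$
We work in this limit.

If $\tau=\infty$, choose $B$ with $\mathrm E\max_{k\le B}Z_{1k}>1$. By the law of large numbers, $W/N\to1$, and $\max_m t_m/\sqrt N$ converges to a constant above one. With probability tending to one, the selected model is therefore not the true model and has $|t_m|>\sqrt N$.

If $1<\tau<\infty$, choose $B$ with $\log B>\tau$ and $1-1/B>1/\tau$. The true model has weight at most $B^{-N}e^{\tau(N+1)}\to0$. The inequality $\tau t^2/2\ge y\sqrt N\,t-Ny^2/(2\tau)$ gives
$$
B^{-N}\sum_{m\ne m_o}e^{\tau t_m^2/2}\ge e^{-Ny^2/(2\tau)}\prod_{i=1}^N\Big(\frac1B\sum_ke^{yZ_{ik}}\Big)=e^{N\{\psi(y)+o_p(1)\}},
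$$
where
$$
\psi(y)=\mathrm E\log\Big(\frac1B\sum_ke^{yZ_{1k}}\Big)-\frac{y^2}{2\tau}
=\frac{y^2}2\Big(1-\frac1B-\frac1\tau\Big)+o(y^2).
$$
Fix $y$ with $\psi(y)>0$. The models with $\tau t_m^2\le N\psi(y)$ then have total weight at most $\exp\{-N\psi(y)/2+o_p(N)\}$, which tends to zero.

For fixed $N$, the law of $T_\tau^*$ converges as $\eta\to0$. For $\tau=\infty$, this uses that ties have probability zero. So both conclusions hold for sufficiently small positive $\eta=\eta_N$. The design has $BN+1$ regressors, and adding fewer than $B$ unused regressors covers every large $d$. ∎
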